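\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cM}{\mathcal M}
\DeclareMathOperator{\as}{as}
\DeclareMathOperator{\fl}{flag}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\abconv}{abconv}

\begin{document}
\title{How many Laplace transforms are there\\ in several variables?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the metric entropy of the class of Laplace transforms on an arbitrary convex body, and the small deviation probability of the associated smooth Gaussian field, up to factors depending only on the dimension. We also find exact asymptotics. At the largest possible order the limit exists for every body and is given by the affine surface area. At the smallest possible order it is an explicit multiple of the number of flags.
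\end{abstract}

\section{Introduction}
The Laplace transform of a measure on $\R^d$ is a mixture of the exponentials $e^{-\ip tx}$, $t\in\R^d$. Let $K\subset\R^d$ be a convex body, that is, a compact convex set with non-empty interior. We normalize each exponential to have maximum one on $K$ by putting
$$\ell_t(x)=\ip tx-\min_{y\in K}\ip ty,\qquad e_t(x)=e^{-\ell_t(x)},\qquad x\in K,$$
and we study the class
$$\cM(K)=\Big\{\int_{\R^d}e_t\,\mu(dt):\ \mu\ge0,\ \|\mu\|\le1\Big\}.$$
If $z$ is a vertex of a polytope $K$, then $\cM(K,z)$ denotes the subclass in which $\mu$ is carried by $\{t:\ell_t(z)=0\}$.

These classes describe complete monotonicity in several variables. The class $\cM([0,1]^d,0)$ consists of the Laplace transforms of sub-probability measures on $[0,\infty)^d$. In general, let $\Gamma\subset\R^{d+1}$ be the cone with base $K\times\{1\}$. By the Bernstein--Hausdorff--Widder--Choquet theorem (see \cite{SS}), the completely monotone functions on $\Gamma$ that are bounded by one are the Laplace transforms of sub-probability measures on the dual cone. Their restrictions to the base form exactly $\cM(K)$.

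Let $N_p(\eps,\cA)$ be the least number of closed balls of radius $\eps$ in $L^p(dx)$ that cover $\cA$. Its logarithm is the metric entropy. The Gaussian field attached to $\cM(K)$ is the Laplace transform of white noise,
$$X(t)=\int_Ke_t(x)\,W(dx),\qquad \phi_K(\eps)=-\log\PP\Big(\sup_{t\in\R^d}|X(t)|\le\eps\Big).$$

In one variable, Gao, Li and Wellner \cite{GLW} proved that $\log N_2(\eps,\cM([0,1],0))$ and $-\log\PP(\sup_{t\ge0}|X(t)|\le\eps)$ are both of order $|\log\eps|^3$. Related one-parameter processes were treated in \cite{AGKLS}. Letwin and Sawhney \cite{LS} recently found the small deviation constant $2/(3\pi^2)$, in answering a question of Salem and Zygmund on random polynomials. Spectral methods give $L^2$ small deviations of smooth fields of tensor product type \cite{KN}, but a general body has no product structure. The asymptotics for Kolmogorov's problem on bounded holomorphic functions (see \cite{Fi}) concern compact subsets of the domain of holomorphy, whereas the entropy of $\cM(K)$ comes from the boundary. The general results of \cite{KL,Mo} relate small deviations to entropy, but leave the entropy to be computed.

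It turns out that both problems are governed by the volumes of the caps
$$K_t=\{x\in K:\ell_t(x)\le1\},\qquad v(t)=|K_t|,$$
through the function
$$\Phi(s)=\int_{\R^d}v(t)\,\log_+^{d+1}\frac{v(t)}s\,dt .$$
Our first result needs no regularity of $K$.

\begin{theorem}\label{t1}
Let $|K|=1$ and $1\le p\le2$. For $0<s\le s_0$,
$$\log N_p\big(s^{1/p}\Phi(s)^{1/p-1},\cM(K)\big)\asymp\Phi(s),$$
where $s_0$ and the constants implied by $\asymp$ depend only on $d$.
\end{theorem}

The affine surface area of $K$ is $\as(K)=\int_{\partial K}\varkappa^{1/(d+1)}$, where $\varkappa$ is the Gauss curvature, which exists almost everywhere. A flag of a polytope is a chain of faces $F_0\subset\dots\subset F_d=K$ with $\dim F_i=i$. We write $\fl(K)$ for the number of flags, and put $\fl(K)=\infty$ if $K$ is not a polytope.

\begin{theorem}\label{t2}
(i) Let $d\ge2$ and $1\le p\le2$. There is $\kappa_{d,p}\in(0,\infty)$ such that, for every convex body $K$,
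$$\lim_{\eps\to0}\eps^{\frac{p(d-1)}{p(d-1)+2}}\log N_p(\eps,\cM(K))=\kappa_{d,p}\,\as(K)^{\frac{d+1}{p(d-1)+2}}.$$
(ii) Let $d\ge1$ and $1\le p<\infty$. For every convex body $K$,
$$\lim_{\eps\to0}\frac{\log N_p(\eps,\cM(K))}{|\log\eps|^{2d+1}}=\Big(\frac{2p}{\pi^2}\Big)^d\frac{\fl(K)}{d!\,(2d+1)!}.$$
The same holds for $\cM(K,z)$ if only flags with $F_0=\{z\}$ are counted.
\end{theorem}

The probabilistic counterpart is the following.

\begin{theorem}\label{t3}
(i) If $|K|=1$ and $0<\eps^2\le s_0$, then $\phi_K(\eps)\asymp\Phi(\eps^2)$, with constants depending only on $d$.

(ii) For $d\ge2$ there is $\kappa_d\in(0,\infty)$ such that, for every convex body $K$,
$$\lim_{\eps\to0}\eps^{2(d-1)/(d+1)}\phi_K(\eps)=\kappa_d\,\as(K).$$

(iii) For $d\ge1$ and every convex body $K$,
$$\lim_{\eps\to0}\frac{\phi_K(\eps)}{|\log\eps|^{2d+1}}=\Big(\frac4{\pi^2}\Big)^d\frac{\fl(K)}{d!\,(2d+1)!}.$$
If the supremum is restricted to $\{t:\ell_t(z)=0\}$, for a vertex $z$ of a polytope, only flags with $F_0=\{z\}$ are counted.
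\end{theorem}

The case $K=[0,1]$, $z=0$ of (iii) is the constant of \cite{LS}. For $d\ge2$ the logarithmic behavior found in \cite{GLW} can fail completely: on a ball the $L^2$ entropy is of order $\eps^{-(d-1)/d}$, although all the functions are analytic. Among bodies of given volume, ellipsoids carry asymptotically the most Laplace transforms, by the affine isoperimetric inequality, and simplices carry the fewest. Example~\ref{psd} gives an intermediate rate. We do not know the values of $\kappa_d$ and $\kappa_{d,p}$.

Affine surface area and flags play the same roles for floating bodies and random polytopes \cite{SW,Sc,BB}, and our covering of the parameter space is modelled on the economic cap covering of B\'ar\'any and Larman \cite{BL}. The shape of the domain is also known to affect the entropy of convex functions \cite{GW}.

Section 2 expands the exponentials cap by cap. Section 3 contains three lemmas on convex hulls and completes the general upper bounds. In Section 4 we obtain the lower bounds by the determinant method of \cite{GLW}. No formula like Cauchy's determinant is available, and we replace it by a conjugation that makes a block matrix diagonally dominant. Sections 5 and 6 give the exact asymptotics.

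By scaling we assume $|K|=1$ throughout. The letters $c,C$ denote positive constants. They depend only on $d$ in Sections 2--4, and may also depend on $K$ and $p$ afterwards. Except in Lemma~\ref{vol} and Section 5, $1\le p\le2$.

\section{Upper Bound Estimate}
We begin with the geometry of caps. Let $\|\xi\|_t=\max_{x,y\in K_t}\ip\xi{x-y}$, and let $z\in K$ be a zero of $\ell_t$. For $\lambda\ge1$, convexity gives $K_{t/\lambda}=\{\ell_t\le\lambda\}\subset z+\lambda(K_t-z)$. We have
\begin{gather}
\min\big(|K|,\lambda v(t)/d\big)\le v(t/\lambda)\le\lambda^dv(t),\label{cap}\\
|\ip\xi{x-y}|\le\|\xi\|_t\,(1+\ell_t(x)),\qquad x\in K,\ y\in K_t.\label{lin}
\end{gather}
Only the first inequality does not follow from the inclusion. It holds because the volume of a convex body is at least $1/d$ times its height times its largest horizontal section.

Suppose $\|t'-t\|_t\le1/4$. By (\ref{lin}),
\begin{equation}\label{near}
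\ell_{t'}=\ell_t+\ip{t'-t}{x-z}+a\ \text{ with }0\le a\le\tfrac14,\qquad
\tfrac12\le\frac{1+\ell_{t'}}{1+\ell_t}\le\tfrac32\ \text{ on }K.
\end{equation}
Hence $K_{t'}\subset K_{t/3}$ and $K_t\subset K_{t'/2}$. It follows that $v(t')\asymp v(t)$ and $\frac12\|\cdot\|_t\le\|\cdot\|_{t'}\le3\|\cdot\|_t$.

Fix a maximal family $(t_j)$ for which the sets $S_j'=\{t:\|t-t_j\|_{t_j}\le1/50\}$ are disjoint. By maximality and the comparison of norms, each $t$ satisfies $\|t-t_j\|_{t_j}\le7/50$ for some $j$. So the \emph{cells}
$$S_j=\{t:\|t-t_j\|_{t_j}\le1/4\}$$
cover $\R^d$. We abbreviate $\ell_{t_j},K_{t_j},v(t_j)$ to $\ell_j,K_j,v_j$. John's theorem gives $|S_j|\asymp|S_j'|\asymp1/v_j$. Thus, for non-decreasing $\psi\ge0$,
\begin{equation}\label{sum}
c\int v\,\psi(cv)\,dt\le\sum_j\psi(v_j)\le C\int v\,\psi(Cv)\,dt .
\end{equation}

\begin{lemma}\label{doub}
For $0<s\le1/2$ we have $\Phi(s)\ge c|\log s|^{d+1}$, $\Phi(s/2)\le C\Phi(s)$, and $\#\{j:v_j\ge s\}\le C\Phi(s)$.
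\end{lemma}
\begin{proof}
The set $\{v=1\}$ is the unit ball of $\|\cdot\|_0$ and has volume $\asymp1$. This gives the first claim. Next,
$$\Phi(s/2)=(2d)^d\int v(2d\,t)\log_+^{d+1}\big(2v(2d\,t)/s\big)\,dt .$$
Where $v(t)<1$, (\ref{cap}) gives $2v(2d\,t)\le v(t)$. The set $\{v=1\}$ contributes at most $C|\log s|^{d+1}$. This proves the second claim, and the third follows from it and (\ref{sum}).
\end{proof}

Fix $q=q(d)\ge2$ such that $2^{q/2}$ is at least twice the doubling constant in Lemma~\ref{doub}. For $\cA\subset L^p$ define
$$\Psi(\cA,\eta)=\inf\sum_i\log\big(1+(\|g_i\|_p/\eta)^q\big),$$
where the infimum is over sequences $(g_i)$ whose closed absolutely convex hull contains $\cA$. This quantity is subadditive under unions, and $\Psi(\cA,\theta\eta)\le\theta^{-q}\Psi(\cA,\eta)$ for $\theta\le1$. From now on
$$\psi(a)=\min\big(a^{q/2},\log^{d+1}(2+a)\big).$$

\begin{lemma}\label{cell}
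Let $Z\subset K$ be measurable and $\sigma=\int_Ze^{-\ell_j/2}dx$. Then
$$\Psi\big(\{e_t1_Z:t\in S_j\},s^{1/p}\big)\le C\psi(\sigma/s).$$
\end{lemma}
\begin{proof}
By (\ref{near}), $e_t=e^{-a}e^{-\ell_j}\sum_n\ip{t_j-t}{x-z}^n/n!$. By (\ref{lin}), the $n$th term is bounded by
$$e^{-\ell_j}4^{-n}(1+\ell_j)^n/n!\le2^{1-n}e^{-\ell_j/2},$$
so its norm in $L^p(Z)$ is at most $2^{1-n}\sigma^{1/p}$. It lies in a space of dimension at most $(n+1)^{d-1}$ that does not depend on $t$. Take an Auerbach basis of this space, so that coefficients are bounded by the norm, and multiply it by $C(2/3)^n\sigma^{1/p}$. For large $C$, the closed absolutely convex hull of all these vectors contains every $e_t1_Z$. Finally,
$$\sum_n(n+1)^{d-1}\log\big(1+C^q(2/3)^{nq}(\sigma/s)^{q/p}\big)\le C\psi(\sigma/s).\qedhere$$
\end{proof}

Let $\cD=\{e_t:t\in\R^d\}\cup\{0\}$. The class $\cM(K)$ lies between $\conv\cD$ and its closure. By (\ref{cap}), $\int_Ke^{-\ell_j/2}dx\asymp v_j$. Hence
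\begin{equation}\label{up}
\Psi(\cD,s^{1/p})\le C\sum_j\psi(v_j/s)\le C\Phi(s),\qquad s\le1/2 .
\end{equation}
Here the cells with $v_j\ge s$ are handled by (\ref{sum}). Those with $2^{-k}s\le v_j<2^{1-k}s$ contribute at most $C2^{-kq/2}\Phi(2^{-k}s)\le C2^{-k}\Phi(s)$.

\section{Convex Hulls and Small Deviations}
For $\cA\subset L^2$ put $\phi(\eps,\cA)=-\log\PP(\sup_{f\in\cA}|W(f)|\le\eps)$, the supremum being over a countable dense subset. This is unchanged by passing to the closed absolutely convex hull, and $\phi_K(\eps)=\phi(\eps,\cD)$. The Gaussian correlation inequality \cite{Ro} says that symmetric convex sets are non-negatively correlated under a centered Gaussian measure. It gives
\begin{equation}\label{add}
\phi(\eps+\eps',\cA+\cA')\le\phi(\eps,\cA)+\phi(\eps',\cA').
\end{equation}
The same inequality holds trivially for $\log N_p$.

The first lemma is a standard use of Maurey's empirical method; compare \cite{CKP}.

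\begin{lemma}\label{hull}
If $n\ge1$ and $\Psi(\cA,\eta)\le n$, then $\log N_p(C\eta n^{1/p-1},\abconv\cA)\le Cn$. If $p=2$, then also $\phi(\eta,\cA)\le Cn$.
\end{lemma}
\begin{proof}
Choose $(g_i)$ with $a_i=\|g_i\|_p/\eta$ and $\sum\log(1+a_i^q)\le2n$. For a standard normal $\xi$ we have $-\log\PP(a|\xi|\le1)\le C\log(1+a^q)$. The correlation inequality gives the second claim.

At most $Cn$ of the $a_i$ exceed one. By comparing volumes, the cross-polytope with these semi-axes is covered by $\prod(3a_i)\le e^{Cn}$ translates of the unit cross-polytope. So $\abconv\{g_i\}$ is covered by $e^{Cn}$ translates of $2\abconv\{g_i'\}$, where $g_i'=g_i/\max(1,a_i)$.

For $m\ge0$, at most $C2^{qm}n$ of the $g_i'$ have norm in $(2^{-m-1}\eta,2^{-m}\eta]$. Since $L^p$ has type $p$, random sampling shows that each point of their absolutely convex hull is within $C2^{-m}\eta k^{1/p-1}$ of an average of $k$ vectors from $\{0,\pm g_i'\}$. Take $k=\lfloor2^{-m}n\rfloor$, and use the approximation $0$ if $k=0$. The error is at most $C2^{-m/2}\eta n^{1/p-1}$, and the logarithm of the number of averages is at most $C(m+1)2^{-m}n$. Sum over $m$.
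\end{proof}

Put $\eps(s)=s^{1/p}\Phi(s)^{1/p-1}$. From (\ref{up}) we obtain, for $s\le s_0$,
\begin{equation}\label{upper}
\log N_p(C\eps(s),\cM(K))\le C\Phi(s),\qquad\phi_K(\sqrt s)\le C\Phi(s).
\end{equation}
Lower bounds will come from determinants, as in \cite{GLW}.

\begin{lemma}\label{vol}
Let $1\le p<\infty$, let $P:L^p\to\ell_p^n$ be linear with norm at most one, and let $\Delta=|\det(Pf_1,\dots,Pf_n)|$. Then
$$N_p(\eps,\conv\{0,f_1,\dots,f_n\})\ge\Delta\,(C\eps n^{1-1/p})^{-n}.$$
If $p=2$, then $\phi(\eps,\{f_1,\dots,f_n\})\ge\log(\Delta\eps^{-n})$.
\end{lemma}
\begin{proof}
The image of the simplex has volume $\Delta/n!$, and the unit ball of $\ell_p^n$ has volume at most $(Cn^{-1/p})^n$. For $p=2$, the Gram matrix of the $f_i$ dominates that of the $Pf_i$. So the density of $(W(f_i))_{i\le n}$ is at most $(2\pi)^{-n/2}/\Delta$.
\end{proof}

The last lemma is used only in Section 6. It provides subadditivity for the convex hull of many disjoint copies of one set.

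\begin{lemma}\label{sub}
Let $\cB\subset L^p$ be bounded and convex, with $0\in\cB$ and $\log N_p(\delta,\cB)=o(1/\delta)$ as $\delta\to0$. Let
$$\cB_n=\Big\{(m_1f_1,\dots,m_nf_n):f_i\in\cB,\ m_i\ge0,\ \sum m_i\le n\Big\}.$$
Let $nh_n(a)$ be the entropy of $\cB_n$ at radius $a$ in the norm $(n^{-1}\sum_i\|\cdot\|_p^p)^{1/p}$. Then $\limsup_nh_n(a')\le\liminf_nh_n(a)$ whenever $a'>a>0$.
\end{lemma}
\begin{proof}
Fix $\eta\in(0,1)$, a large $M$, and an integer $k$. At most $n/M$ indices have $m_i>M$, and their values $\lceil m_i\rceil$ have sum at most $2n$. We record these indices, these values, and an $\eta$-approximation to each corresponding $m_if_i\in\lceil m_i\rceil\cB$. For large $n$ there are at most $e^{\omega n}$ possible records, where $\omega\to0$ as $M\to\infty$ with $\eta$ fixed. This uses the hypothesis on $\cB$.

Replace these $m_i$ by zero, and round the others up to multiples of $\eta$. The new masses are at most $M+1$, their mean is at most $1+\eta$, and there are $e^{O(n)}$ possible mass sequences. Split the indices at random into blocks of size $k$, leaving fewer than $k$ over. Call a block overloaded if its mass exceeds $(1+2\eta)k$. By Chebyshev's inequality this has probability at most $\rho=(M+1)^2/(\eta^2k)$. So, with probability at least $1/2$, the proportion of overloaded blocks is at most $2\rho$. By a union bound, there is a fixed list of $O(n)$ splittings such that every mass sequence has this property for one of them.

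Approximate the overloaded blocks and the leftover coordinates by zero. Every other block lies in $(1+2\eta)\cB_k$. We get $O(n)e^{\omega n}(e^{kh_k(a)}+1)^{n/k}$ approximants, with error at most
$$\eta+(1+2\eta)a+M(2\rho+k/n)^{1/p}\sup_{f\in\cB}\|f\|_p .$$
Choose $\eta$ small, then $M$ large, then $k$ large along a sequence realizing the lower limit, and let $n\to\infty$.
\end{proof}

\section{Lower Bound Estimate}
We shall choose about $\log^d(v_j/s)$ exponentials for each cell in a separated family, and bound their joint determinant from below.

By John's theorem there is a parallelepiped $B_j$ with $2B_j\subset K_j\subset CB_j$, the dilations being about its center. An affine function $\ell\ge0$ on $K$ then satisfies $\max_{K_j}\ell\le C\min_{B_j}\ell$. Put
$$a_j=\log(v_j/s),\qquad\lambda_{ij}=1+\max_{K_i}\ell_j,\qquad\rho_{ij}=\lambda_{ij}+|a_i-a_j| .$$
The preceding remark and (\ref{cap}) give
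\begin{equation}\label{sep}
1+\ell_j\ge c\lambda_{ij}\ \text{ on }B_i,\qquad a_i-a_j\le d\log\lambda_{ij}.
\end{equation}
In particular, if $B_i$ meets $B_j$, then $\lambda_{ij},\lambda_{ji}\le C$, and so $\rho_{ij}\le C$.

\begin{lemma}\label{count}
For every $j$ and $r\ge1$, $\#\{i:\rho_{ij}\le r\}\le e^{Cr}$.
\end{lemma}
\begin{proof}
If $\rho_{ij}\le r$, the body $K'=\{x\in K:\ell_j\le r\}$ contains $K_i$, and $|K'|\le r^de^rv_i$. The first inequality of (\ref{cap}), applied to $K'$, gives $\ell_i\le dr^de^r$ on $K'$. Hence $\|t_i\|_{t_j}\le dr^de^r$. Also $\|\cdot\|_{t_i}\le r\|\cdot\|_{t_j}$, so $S_i'$ contains the $\|\cdot\|_{t_j}$-ball of radius $1/(50r)$ about $t_i$. These balls are disjoint, and we compare volumes.
\end{proof}

Let $k_0,R\ge1$ and $\delta\le1$ be constants to be fixed below. Consider the finitely many $j$ with $\delta a_j\ge k_0$, and put $k_j=\lceil\delta a_j\rceil$. Draw an arrow from $j$ to $i\ne j$ if $\rho_{ij}\le R$. Out-degrees are at most $e^{CR}$, so the graph has a proper coloring with at most $2e^{CR}+1$ colors. By (\ref{sum}) and Lemma~\ref{doub}, for $s\le s_0$ some color class $J$ satisfies
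\begin{equation}\label{J}
\sum_{j\in J}k_j^da_j\ge c\Phi(s),\qquad n:=\sum_{j\in J}k_j^d\le C\Phi(s).
\end{equation}
Only these two constants and $s_0$ depend on $k_0,R,\delta$. For distinct $i,j\in J$ we have $\rho_{ij}>R$, so the $B_j$ are disjoint if $R$ is large.

Let $y^j$ be an affine map of $B_j$ onto $[0,1]^d$. By (\ref{lin}), $|y^j|\le C(1+\ell_j)$ on $K$. For a suitable $C_0$, the functions
$$f_{j,\alpha}=\exp\big(\ip\alpha{y^j}-C_0k_j(1+\ell_j)\big),\qquad\alpha\in\{0,\dots,k_j-1\}^d,$$
therefore satisfy $f_{j,\alpha}\le e^{-k_j(1+\ell_j)}$ on $K$. Each is the exponential of an affine function that is negative on $K$, so it belongs to $\cM(K)$.

Divide $B_i$ into the $k_i^d$ boxes $B_{i,\alpha'}=\{k_iy^i\in\alpha'+[0,1]^d\}$. Let $A$ be the $n\times n$ matrix whose entry in row $(i,\alpha')$ and column $(j,\alpha)$ is the average of $f_{j,\alpha}$ over $B_{i,\alpha'}$. Denote its blocks by $A_{ij}$, $i,j\in J$.

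\begin{lemma}\label{det}
There are $k_0,R,C$ depending only on $d$ such that, for every $\delta\le1$,
$$|\det A|\ge\exp\Big(-C\sum_{j\in J}k_j^{d+1}\Big).$$
\end{lemma}
\begin{proof}
The norm of a matrix will be its largest absolute column sum.

First consider $A_{jj}$, and write $k=k_j$. The boxes $B_{j,\alpha'}$ are translates of each other, and $0\le\ell_j\le1$ on $B_j$. Hence $A_{jj}=D_1V^{\otimes d}D_2$, where $V=(e^{ll'/k})_{0\le l,l'<k}$ and the $D_i$ are diagonal with entries at least $e^{-Ck}$. The entries of $V^{-1}$ are the coefficients of the Lagrange polynomials for the nodes $e^{l/k}\in[1,e]$, whose spacings are at least $1/k$. They are thus at most
$$\max_l\frac{(1+e)^{k-1}k^{k-1}}{l!\,(k-1-l)!}\le e^{Ck}.$$
So $\|A_{jj}^{-1}\|\le e^{Ck_j}$, and $|\det A_{jj}|\ge\exp(-Ck_j^{d+1})$.

By (\ref{sep}), the entries of $A_{ij}$ are at most $e^{-ck_j\lambda_{ij}}$. This is not small enough when $K_i$ is a tiny cap inside $K_j$. We therefore conjugate $A$, replacing $A_{ij}$ by
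$$\tilde A_{ij}=e^{\delta(a_i^2-a_j^2)/2}A_{ij}.$$
The determinant and the diagonal blocks do not change. If $a_i\le a_j$, the new factor is at most $e^{-k_j|a_i-a_j|/4}$. If $x=a_i-a_j>0$, it is at most $e^{k_j(x+x^2)}$, and $x\le d\log\lambda_{ij}$. In both cases the entries of $\tilde A_{ij}$ are at most $e^{k_j(C-c\rho_{ij})}$.

This block has $k_i^d\le(k_j+1+\rho_{ij})^d$ rows. After changing the constants, we get $\|\tilde A_{ij}A_{jj}^{-1}\|\le e^{k_j(C-c\rho_{ij})}$. By Lemma~\ref{count},
$$\sum_{i\in J\setminus\{j\}}\|\tilde A_{ij}A_{jj}^{-1}\|\le\sum_{r\ge\lfloor R\rfloor}e^{C(r+1)}e^{k_j(C-cr)}\le\frac12$$
if $k_0$ and $R$ are large. Thus $\tilde A=(I+E)\,\mathrm{diag}(A_{jj})$ with $\|E\|\le1/2$, and $|\det(I+E)|\ge2^{-n}$.
\end{proof}

Let $Pf$ be the vector of averages of $f$ over the boxes $B_{i,\alpha'}$, each multiplied by $|B_{i,\alpha'}|^{1/p}$. Then $P:L^p\to\ell_p^n$ has norm at most one. Since $|B_{i,\alpha'}|\ge cv_ik_i^{-d}$, Lemma~\ref{det} gives
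$$|\det(Pf_{j,\alpha})|\ge\prod_{j\in J}\big(v_j^{1/p}e^{-C_1k_j}\big)^{k_j^d},$$
with $C_1\ge1$ independent of $\delta$. Take $\delta=1/(8C_1)$. Then $v_j^{1/p}e^{-C_1k_j}\ge s^{1/p}e^{a_j/4}$, and by (\ref{J}) the determinant is at least $s^{n/p}e^{c\Phi(s)}$. Lemma~\ref{vol} yields
$$\log N_p(c\eps(s),\cM(K))\ge c\Phi(s),\qquad\phi_K(\sqrt s)\ge c\Phi(s).$$
Combine this with (\ref{upper}). Since $\eps(\lambda s)\ge\lambda^{1/p}\eps(s)$ for $\lambda\ge1$, the constants in the radii are removed by the doubling property of $\Phi$. This proves Theorem~\ref{t1} and Theorem~\ref{t3}(i).

\begin{example}\label{psd}
Let $K$ be the set of real positive semidefinite $r\times r$ matrices of trace one, $r\ge2$. Here $\ell_t(x)=\mathrm{tr}(\tau x)$, where $\tau$ has eigenvalues $\tau_1\ge\dots\ge\tau_r=0$. By (\ref{cap}) and the Wishart integral,
$$v(t)\asymp\int_K(1+\ell_t)^{-d-1}dx=c\det(I+\tau)^{-(r+1)/2}.$$
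Integrating the Jacobian $\prod_{i<j}(\tau_i-\tau_j)$ gives $|\{t:\det(I+\tau)\le D\}|\asymp D^r$ for large $D$. For the upper bound, replace the Jacobian by $\prod_i\tau_i^{r-i}$ and integrate $\tau_1$ first. For the lower bound, restrict to $\tau_2\le1$. Hence $\Phi(s)\asymp s^{-(r-1)/(r+1)}$ and $\log N_2(\eps,\cM(K))\asymp\eps^{-(r-1)/r}$.
\end{example}

\section{Exact Asymptotics: Flags}
In this section we prove Theorem~\ref{t2}(ii) and Theorem~\ref{t3}(iii). Until the last paragraph $K$ is a polytope. As in \cite{Sc,VW}, we work one flag at a time.

For a flag $F$ let $z_j$ be the centroid of $F_j$. The simplices $\Delta_F=\conv\{z_0,\dots,z_d\}$ tile $K$. For $1\le i\le d$ choose an affine function $y_i\ge0$ on $K$ whose zero set in $K$ is $F_{i-1}$. In the barycentric coordinates $\theta_j$ of $\Delta_F$, we have $y_i=\sum_{j\ge i}y_i(z_j)\theta_j$, with positive coefficients. Thus $u_i=-\log y_i$ are coordinates on the interior of $K$, and $dx=Ce^{-\sum u_i}du$.

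Let $\Omega$ be the image of the interior of $\Delta_F$. By the triangular form of the $y_i$, it lies within bounded distance of
$$\Omega_0=\{0\le u_1\le\dots\le u_d\},$$
and contains all points of $\Omega_0$ at distance at least $C$ from $\partial\Omega_0$.

Put
$$\Lambda=|\log\eps|,\qquad\lambda=\Lambda^{4/5},\qquad r=\Lambda^{3/5},\qquad\tau=e^{-r^2/2}.$$
Note that $\tau$ is eventually smaller than every power of $\eps$. A cube $Q$ of the grid of mesh $\lambda$ is \emph{inner} if its concentric triple lies in $\Omega_0$ and $Q$ meets $\{|u|_1\le3p\Lambda\}$. Write $u_Q$ for its center and $Q^a$ for the concentric cube of side $\lambda+2a$.

Let $w_Q$ be the convolution of $1_Q$ with the standard normal density, and similarly for other cubes. It is a product of entire functions of one variable. Each factor $w$ satisfies $|w(x+iy)|\le e^{y^2/2}w(x)$, and is within $\tau$ of the indicator of its interval at real points whose distance from the endpoints is at least $r$.

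Both bounds will lead to the integral
\begin{equation}\label{I}
I_b=\frac1{(2\pi)^d}\int_{\Omega_0}\int_{\R^d}\Big(\Lambda-\frac{|u|_1}p-b|\omega|_1\Big)_+d\omega\,du
=\Big(\frac p{\pi b}\Big)^d\frac{\Lambda^{2d+1}}{d!\,(2d+1)!}.
\end{equation}

\begin{lemma}\label{exp}
Fix $0<b<\pi/2$. For small $\eps$ there are $n=O(\Lambda^{2d})$ functions $g_i$ with $\|g_i\|_p\le C$ and
$$\sum_i\log_+(\|g_i\|_p/\eps)\le\fl(K)I_b+o(\Lambda^{2d+1}),$$
such that each $f\in\cM(K)$ equals $\sum c_ig_i+h$ with $|c_i|\le1$ and $\|h\|_p\le\eps^2$.
\end{lemma}
\begin{proof}
We expand $f$ separately on each $\Delta_F$. The part with $|u|_1>3p\Lambda$ is put into $h$. The function $f$ is holomorphic and bounded by one on $\mathrm{int}K+i\R^d$.

We first claim that $x\in\Delta_F$ and $|y_i(x')-y_i(x)|\le cy_i(x)$ for all $i$ imply $x'\in K$, if $c$ is small. Indeed, these inequalities give $|\theta_j(x')-\theta_j(x)|\le Cc\sum_{i\ge j}\theta_i(x)$. If $\ell\ge0$ on $K$ is affine, then $\ell(z_j)\le C\ell(z_i)$ for $j\le i$, because $z_i$ is relatively interior to $F_i$. So $|\ell(x')-\ell(x)|\le Cc\,\ell(x)$, and $\ell(x')\ge0$.

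Consequently $f$, as a function of $u$, is holomorphic and bounded by one on a polydisc of fixed radius about each point of $\Omega$. The points of $\Omega$ with $|u|_1\le3p\Lambda$ that are in no inner cube lie within $C\lambda$ of $\partial\Omega_0$. Divide them into $O(\lambda\Lambda^{d-1})$ sets of small fixed diameter. On each set, $O(\Lambda^d)$ terms of the Taylor series approximate $f$ within $\eps^3$. By Cauchy's estimates, each term is a fixed function bounded by one times a coefficient of modulus at most one. These functions contribute $O(\lambda\Lambda^{2d})$ to the sum.

Now let $Q$ be inner. If $\mathrm{Re}\,u\in Q^{2r}$ and $|\mathrm{Im}\,u_i|\le b$, then $-\log\mathrm{Re}\,e^{-u_i}=\mathrm{Re}\,u_i+O(1)$. The real part of the corresponding point $x$ is therefore interior to $\Delta_F$, and $|f|\le1$ there.

Expand $fw_{Q^r}$ in a Fourier series on $Q^{2r}$, with frequencies $\omega\in\frac{2\pi}{\lambda+4r}\mathbb Z^d$. In each variable, replace the segment of integration by the other three sides of a rectangle of height $b$, on the side where $e^{-i\omega_ju_j}$ decays. The window is $O(\tau)$ on the vertical sides. So the coefficients are bounded by
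$$C\prod_{j=1}^d\Big(e^{-b|\omega_j|}+\frac\tau{1+|\omega_j|}\Big).$$
Keep the terms with $|\omega|_\infty\le C_2\Lambda$. Their coefficients are at most $Ce^{-b|\omega|_1}$. The remainder is bounded by $\Lambda^C$, and by Parseval's identity its $L^2(du)$ norm is at most $\Lambda^Ce^{-bC_2\Lambda}$. For large $C_2$ its $L^p$ norm is thus at most $\eps^3$. Also $|f-fw_{Q^r}|\le d\tau$ on $Q$.

We take as the $g_i$ the functions $Ce^{-b|\omega|_1}1_Q$ times $\cos\ip\omega u$ and $\sin\ip\omega u$, one of each for a pair $\pm\omega$. Their norms in $L^p(dx)$ are at most $\exp(-|u_Q|_1/p-b|\omega|_1+O(\lambda))$. Their contribution is, up to $o(\Lambda^{2d+1})$, at most a Riemann sum for (\ref{I}).
\end{proof}

Rounding each $c_i$ to a multiple of $\eps/(2n\|g_i\|_p)$ gives
$$\log N_p(\eps,\cM(K))\le\fl(K)I_b+o(\Lambda^{2d+1}).$$
Let $p=2$. The set $\mathcal H$ of remainders lies in $\cM(K)-\{\sum c_ig_i:|c_i|\le1\}$. Hence $\log N_2(\delta,\mathcal H)\le C|\log\delta|^{2d+1}$ for $\delta\le\eps$. Dudley's entropy bound gives $\mathbb E\sup_{\mathcal H}|W(h)|\le C\eps^2\Lambda^{d+1}$, so $\phi(\eps/2,\mathcal H)\le1$. By the correlation inequality,
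$$\phi_K(\eps)\le1+\sum_i\phi\big(\eps/(2n),\{g_i\}\big)\le\fl(K)I_b+o(\Lambda^{2d+1}).$$
Letting $b\to\pi/2$ proves the upper bounds.

For $\cM(K,z)$, note that the simplices with $F_0=\{z\}$ cover $z+c(K-z)$ for some $c>0$. The class is invariant under dilations about $z$, so it is a rescaled copy of its restriction to this set. Only these flags are then needed.

For the lower bounds we construct Laplace transforms that are localized in both position and frequency.

\begin{lemma}\label{packet}
For $\omega\in\R$ there is a function $m$ with $\|m\|_1\le C(1+|\omega|)^Ce^{\pi|\omega|/2}$ such that
$$e^{i\omega u-u^2/2}=\int_\R\exp(-e^{\sigma}e^{-u})\,m(\sigma)\,d\sigma,\qquad u\in\R .$$
\end{lemma}
\begin{proof}
The derivative of $\exp(-e^{-u})$ has Fourier transform $\Gamma(1+i\xi)$. Define the Schwartz function $m$ by
$$\hat m(\xi)=\sqrt{2\pi}\,i\xi\,e^{-(\xi-\omega)^2/2}/\Gamma(1+i\xi).$$
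The two sides then have the same derivative, and both vanish as $u\to-\infty$. The bound follows from $\|m\|_1\le C(\|\hat m\|_2+\|\hat m'\|_2)$ and Stirling's formula.
\end{proof}

Consider all triples $(F,Q,\omega)$ with $Q$ inner, $\omega\in\frac\pi{\lambda-4r}\{0,1,\dots\}^d$, and $|u_Q|_1/p+\pi|\omega|_1/2\le\Lambda$. Their number is $n=O(\Lambda^{2d})$. With $a$ the lowest corner of $Q^{-2r}$, define on the interior of $K$
$$g_{F,Q,\omega}=w_{Q^{-r}}(u)\prod_j\cos\big(\omega_j(u_j-a_j)\big),\qquad
f_{F,Q,\omega}=e^{-\pi|\omega|_1/2-\lambda}g_{F,Q,\omega}.$$
Each one-variable factor of $g_{F,Q,\omega}$ is the real part of a superposition, of total weight at most $\lambda$, of translates of the function in Lemma~\ref{packet}. So for small $\eps$, $f_{F,Q,\omega}$ is a signed mixture, of total variation at most one, of the functions $\exp(-\sum s_jy_j)$ with $s_j>0$. These are functions $e_t$ with $\ell_t=0$ on $F_0$.

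Enumerating the triples, we can thus write $f_i=f_i^+-f_i^-$ with $f_i^\pm\in\cM(K)$. It follows that
$$\cM(K)\supset n^{-1}\sum_if_i^-+n^{-1}\conv\{0,f_1,\dots,f_n\},\qquad\phi_K(\eps)\ge\phi(2\eps,\{f_i\}).$$

Let $P_{F,Q,\omega}f$ be the coefficient of frequency $\omega$ in the cosine series of $f$ on $Q^{-2r}$. The inner cubes of all flags correspond to non-overlapping subsets of $K$, and $|g_{F,Q,\omega}|\le\tau$ outside $Q$. So the matrix $(P_ig_j)$ differs from the identity by $O(\tau)$ in each entry, and its determinant tends to one. After multiplication by $\exp(-|u_Q|_1/p-C\lambda)$, the $P_i$ define a map $P:L^p(dx)\to\ell_p^n$ of norm at most one. Therefore
\begin{align*}
\log\frac{|\det(Pf_i)|}{\eps^n}&\ge\sum_{F,Q,\omega}\Big(\Lambda-\frac{|u_Q|_1}p-\frac\pi2|\omega|_1\Big)-O(n\lambda)\\
&=\fl(K)I_{\pi/2}-o(\Lambda^{2d+1}).
\end{align*}
Since $n\log n=o(\Lambda^{2d+1})$, Lemma~\ref{vol} gives both lower bounds. Using only flags with $F_0=\{z\}$ gives those for $\cM(K,z)$.

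Finally, suppose $K$ is not a polytope. The positive affine functions on $K$, modulo scalars, with the distance $\frac12\log(\max_K\frac fg\cdot\max_K\frac gf)$, form the Hilbert geometry of the polar body of $K$. Each point is represented by a unique $1+\ell_t$. Let $\mathrm{Vol}(R)$ be the volume of the ball of radius $R$ about the constant function. Vernicos \cite{Ve} proved that $\liminf_{R\to\infty}\mathrm{Vol}(R)/R^d$ is finite only for polytopes; see also \cite{VW}. On this ball $v(t)\ge e^{-2dR}$, by (\ref{cap}). By (\ref{near}) each cell lies in a Hilbert ball of radius one, and such balls have volume at most $C$ \cite{CV}. Taking $R=|\log s|/(4d)$, we get
$$\Phi(s)\ge c|\log s|^{d+1}\#\{j:v_j\ge c\sqrt s\}\ge c|\log s|^{d+1}\mathrm{Vol}(R).$$
So $\Phi(s)/|\log s|^{2d+1}\to\infty$. By Lemma~\ref{doub}, $|\log\eps(s)|\asymp|\log s|$. Theorems~\ref{t1} and \ref{t3}(i) now show that both limits are infinite; for $p>2$ we use $N_p\ge N_2$.

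\section{Exact Asymptotics: Affine Surface Area}
It remains to prove Theorem~\ref{t2}(i) and Theorem~\ref{t3}(ii). We show that, up to a negligible set, $\cD$ consists of disjoint copies of one model family, whose number is proportional to $\as(K)$. Put
$$m=d-1\ge1,\qquad\beta=\frac{d-1}{d+1},\qquad\delta=s^{1/(d+1)}.$$

Write $x=(x',x_d)$ and $g(u)=\max_K(\ip u{x'}-x_d)$ for $u\in\R^m$. The Legendre transform $g^*$ describes the lower boundary of $K$. The half-space $t_d>0$ is parametrized by $t=\rho(-u,1)$, and then $\ell_t=\rho(g(u)-\ip u{x'}+x_d)$. Reflection gives a second chart for $t_d<0$.

By Alexandrov's theorem, $g$ has a second order expansion at almost every $u$, with Hessian $H(u)$. The formula for affine surface area in terms of the support function, valid for all convex bodies \cite{Hu}, reads in these charts
$$\as(K)=\sum_{\text{two charts}}\int_{\R^m}(\det H)^{d/(d+1)}du .$$

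Suppose $H(u)$ is positive definite. Let $\tau=(\det H)^{-1/(d+1)}$ and $Q_u=(\tau H^{-1})^{1/2}$, so that $\det Q_u=(\det H)^{-d/(d+1)}$. Let $z'=\nabla g(u)$. Introduce coordinates $y$ and $(w,r)$ by
\begin{gather*}
x'=z'+\delta\tau Q_u^{-1}y',\qquad x_d=\ip u{x'}-g(u)+\delta^2\tau y_d,\\
t=\frac r{\delta^2\tau}(-u-\delta Q_uw,1).
\end{gather*}
Then $dx=s\,dy$, $dt=s^{-1}r^m\,dr\,dw$, and $\ell_t=r(g_\delta(w)-\ip w{y'}+y_d)$, where
$$g_\delta(w)=\frac{g(u+\delta Q_uw)-g(u)-\delta\ip{Q_uw}{z'}}{\delta^2\tau}\to\frac{|w|^2}2$$
locally uniformly. So $g_\delta^*\to|y'|^2/2$ locally uniformly. In particular $z'$ is interior to the projection of $K$.

The rescaled body lies in $\{y_d\ge g_\delta^*(y')\}$, and on any bounded set it agrees with this set for small $\delta$. Thus it converges to the paraboloid $\Pi=\{\zeta\ge0\}$, where $\zeta=y_d-|y'|^2/2$, and $\ell_t$ converges to
$$\ell^0_{w,r}=r\big(|y'-w|^2/2+\zeta\big).$$
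For every $a>0$ we have $g_\delta^*(y')\ge a|y'|-\max_{|w|\le a}g_\delta$. Hence $\ell_t\ge c|y|-C$ on the rescaled body when $(w,r)$ stays in a compact subset of $\R^m\times(0,\infty)$. So caps and integrals of $e^{-c\ell_t}$ converge, locally uniformly in $(w,r)$. In particular,
\begin{equation}\label{v0}
v(t)/s\to v_0(r)=c_0r^{-(d+1)/2},\qquad c_0=c_0(d).
\end{equation}
Call a compact set of points $u$ \emph{regular} if $H$ is continuous and positive definite on it and the second order expansion holds uniformly on it. All the limits above are uniform on a regular set.

\begin{lemma}\label{asa}
Let $\chi$ be $\psi$ or $\log_+^{d+1}$. As $s\to0$,
$$s^\beta\int v\,\chi(v/s)\,dt\to\as(K)\int_0^\infty v_0\,\chi(v_0)\,r^m\,dr<\infty .$$
\end{lemma}
\begin{proof}
The set $\{v\ge s\}$ is star-shaped. Let $\rho_s(u)$ be the largest $\rho$ with $v(\rho(-u,1))\ge s$. We claim that almost everywhere
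\begin{equation}\label{rad}
\delta^2\rho_s(u)\to(c_0^2\det H(u))^{1/(d+1)}.
\end{equation}
If $\det H>0$, this follows from (\ref{v0}). If $\det H=0$, use the same coordinates with $\tau=1$ and $Q_u=I$. The rescaled caps $\{y_d\le1/r\}$ stay bounded, and $g_\delta^*(y')\to\infty$ for $y'$ outside the range of $H$. So their volumes tend to zero for each $r$, which is (\ref{rad}).

To integrate (\ref{rad}), we prove
\begin{equation}\label{ui}
\int_{\{v\ge s\}}|t|\,dt\le Cs^{-2}.
\end{equation}
Let $p_t=e_t/\int_Ke_t$ and let $x(t)$ be its mean. We use standard facts on exponential families (see \cite{BE} for this one). The map $t\mapsto x(t)$ is a diffeomorphism onto the interior of $K$, with absolute Jacobian $\det\mathrm{Cov}(p_t)$. The function $E(x(t))=\int p_t\log p_t$ is strictly convex in $x$, with gradient $-t$.

By (\ref{cap}), $E(x(t))=-\log v(t)+O(1)$. Every probability density $f$ on $\R^d$ has $\det\mathrm{Cov}(f)\ge c\|f\|_\infty^{-2}$, so the Jacobian is at least $cv(t)^2$. Therefore
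$$\int_{\{s\le v<2s\}}|t|\,dt\le Cs^{-2}\int_{\{|E+\log s|\le C\}}|\nabla E|\,dx\le Cs^{-2}.$$
The last step is the coarea formula: the level sets of $E$ bound convex subsets of $K$, so their areas are at most that of $\partial K$. Summing dyadically gives (\ref{ui}).

By (\ref{ui}), $\delta^2$ times the radial function of $\{v\ge s\}$ is bounded in $L^{d+1}$ of the sphere. Its $d$th power is thus uniformly integrable, and (\ref{rad}) gives
$$s^{1+\beta}|\{v\ge s\}|\to\frac{c_0^{1+\beta}}d\as(K)=\as(K)\int_{\{v_0\ge1\}}r^mdr .$$
The left side is bounded over all $s>0$. The lemma follows by dominated convergence from $\int v\chi(v/s)\,dt=s\int_0^\infty|\{v\ge sa\}|\,d(a\chi(a))$.
\end{proof}

Let $\gamma=p(d-1)/(p(d-1)+2)$, so that $1/\gamma=1-1/p+1/(\beta p)$. Then
$$\eps(s)^\gamma\Phi(s)=(s^\beta\Phi(s))^{\gamma/(\beta p)},\qquad\frac\gamma{\beta p}=\frac{d+1}{p(d-1)+2}.$$
So Theorems~\ref{t1} and \ref{t3}(i) settle the case $\as(K)=0$. When $\as(K)>0$, as we now assume, they show that the upper and lower limits in question are finite and positive.

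For large $M$ and $R>2M^2$ define
\begin{gather*}
T=[-R+M^2,R-M^2]^m\times[1/M,M],\\
U=\{y:y'\in[-R,R]^m,\ M^{-2}\le\zeta\le M^2\},\\
\cE=\{e^{-\ell^0_{w,r}}1_U:(w,r)\in T\},\qquad\nu=(2R+6)^{-m}.
\end{gather*}

\begin{lemma}\label{model}
Let $\theta>0$. If $M$ is large enough, and then $R$ is large enough, the following holds for small $s$, with $n=\lfloor\nu\as(K)s^{-\beta}\rfloor$. There are $n$ affine maps of Jacobian $s$ taking $U$ onto disjoint sets $U_i\subset K$, and there are sets of functions $\cD'$ and $\cA$, such that
$$\cD\subset\cD'+\cA,\qquad\cD'\subset\cD-\cA,\qquad\Psi(\cA,s^{1/p})\le\theta s^{-\beta}.$$
The set $\cD'$ consists of $0$ and the $n$ copies of $\cE$ on the $U_i$, each function being multiplied by a scalar that tends to one uniformly as $s\to0$.
\end{lemma}
\begin{proof}
By the theorems of Lusin and Egorov, there are finitely many disjoint regular sets $G_l$ in the two charts, and matrices $Q_l$, such that
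\begin{gather*}
Q_u[-R-1,R+1]^m\subset Q_l(-R-2,R+2)^m\quad(u\in G_l),\\
\sum_l\frac{|G_l|}{\det Q_l}\ge\Big(\frac{R+2}{R+3}\Big)^m\as(K).
\end{gather*}
By averaging, some translate of the lattice $(2R+4)\delta Q_l\mathbb Z^m$ has at least $|G_l|/((2R+4)^m\delta^m\det Q_l)$ points in $G_l$. Since $\delta^m=s^\beta$, we obtain $n$ points $u_i$. For small $s$, the parallelepipeds $u_i+\delta Q_{u_i}[-R-1,R+1]^m$ in each chart are disjoint.

Let $U_i$ and $T_i$ be the images of $U$ and $T$ under the coordinates based at $u_i$. As $U$ is a compact subset of the interior of $\Pi$, we have $U_i\subset K$ for small $s$.

The $U_i$ are disjoint. Indeed, for $x\in U_i$, the convex function $u\mapsto g(u)-\ip u{x'}$ becomes $|w-y'|^2/2+o(1)$ after rescaling and adding a constant. So it attains its minimum, and does so only in the $i$th parallelepiped. This separates the $U_i$ of one chart. Those of different charts approach the lower and the upper boundary of $K$, respectively, over a compact subset of the interior of its projection.

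Let $\cD'$ consist of $0$ and the functions $e_t1_{U_i}$ with $t\in T_i$. These have the required form, the scalar being $\exp(r(|w|^2/2-g_\delta(w)))$. Let $\cA$ consist of $0$, the functions $e_t1_{K\setminus U_i}$ with $t\in T_i$, and the $e_t$ with $t\notin\bigcup T_i$. The two inclusions are clear. We bound $\Psi$ for the two families in $\cA$, with constants independent of $M$ and $R$.

For $(w,r)\in T$, the slab $0\le\zeta<M^{-2}$ contributes at most $Crv_0(r)/M^2$ to $\int_\Pi e^{-\ell^0_{w,r}/3}$. On the rest of $\Pi\setminus U$ we have $\ell^0_{w,r}\ge M$. So the integral over $\Pi\setminus U$ is at most $Cv_0(r)/M$. By (\ref{near}), for small $s$ every cell $S_j$ that meets $T_i$ satisfies
$$\int_{K\setminus U_i}e^{-\ell_j/2}dx\le Cv_j/M .$$
The integral over $K$ is at least $cv_j$, so for large $M$ no cell meets two of the $T_i$. By Lemma~\ref{cell}, (\ref{sum}) and Lemma~\ref{asa}, the first family contributes at most
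$$C\sum_j\psi\big(Cv_j/(Ms)\big)\le CM^{-\beta}s^{-\beta}.$$

Next let $T_i'$ be the image of $[-R+2M^2,R-2M^2]^m\times[10/M,M/2]$. We claim that $S_j\subset T_i$ whenever $S_j'$ contains a point $t=(w,r)$ of $T_i'$. Any $\tilde t\in S_j$ has $\|\tilde t-t\|_t\le3(\frac14+\frac1{50})=0.81$. Write the linear part of $\ell_{\tilde t}$ as $\tilde ry_d-\ip\xi{y'}$. The limiting cap $\{y\in\Pi:\ell^0_{w,r}\le1\}$ contains a vertical segment of length $1/r$, and its top face projects onto a ball of radius $\sqrt{2/r}$. Hence for small $s$
$$|\tilde r-r|\le0.9\,r,\qquad2\sqrt{2/r}\,|\xi-\tilde rw|\le0.9 .$$
So $\tilde t=(\xi/\tilde r,\tilde r)$ with $|\xi/\tilde r-w|\le4\sqrt M\le M^2$, and the claim follows.

Thus the second family is covered by cells for which $S_j'$ misses $\bigcup T_i'$. By Lemma~\ref{cell} it contributes at most $C\int_{\R^d\setminus\bigcup T_i'}v\psi(v/s)\,dt$. The $T_i'$ are disjoint, so by Lemma~\ref{asa} and (\ref{v0}) this is $C\as(K)s^{-\beta}$ times
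$$\int_0^\infty v_0\psi(v_0)r^mdr-\nu(2R-4M^2)^m\int_{10/M}^{M/2}v_0\psi(v_0)r^mdr+o(1).$$
Both contributions are below $\theta s^{-\beta}/2$ when $M$, and then $R$, are large.
\end{proof}

Now let $K$ and $K'$ be two bodies of positive affine surface area, possibly equal. Fix a small $\eta>0$ and put $\theta=\eta^{2q+1}$. Apply Lemma~\ref{model} to both bodies with the same $M$ and $R$, hence with the same $\cE$ and $\nu$. For either body $\Psi(\cA,\eta^2s^{1/p})\le\eta s^{-\beta}$. The constants below do not depend on $\eta$.

First take $p=2$. Lemma~\ref{hull} gives $\phi(\eta\sqrt s,\cA)\le C\eta s^{-\beta}$. White noise is independent on the disjoint sets $U_i$, so the union of the $n$ copies of $\cE$ has small deviation function $n\phi(1,\cE)$ at radius $\sqrt s$. By (\ref{add}), for small $s$,
$$\phi_K\big((1+2\eta)\sqrt s\big)-C\eta s^{-\beta}\le n\phi(1,\cE)\le\phi_K\big((1-2\eta)\sqrt s\big)+C\eta s^{-\beta}.$$
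Use the left inequality for $K$ and the right one for $K'$. This gives
$$\limsup_{\eps\to0}\frac{\eps^{2\beta}\phi_K(\eps)}{\as(K)}-C\eta\le\nu\phi(1,\cE)\le\liminf_{\eps\to0}\frac{\eps^{2\beta}\phi_{K'}(\eps)}{\as(K')}+C\eta .$$
Letting $\eta\to0$, we see that the limit exists and does not depend on the body. This proves Theorem~\ref{t3}(ii).

For the entropy, let $\cB=\conv(\cE\cup\{0\})$. Its members are restrictions to the compact set $U$ of a locally uniformly bounded family of entire functions. Truncating Taylor series shows that its entropy grows at most like a power of the logarithm, so Lemma~\ref{sub} applies. The convex hull of $0$ and the $n$ copies of $\cE$ is isometric to $s^{1/p}n^{1/p-1}\cB_n$. Put
$$\eps_s=s^{1/p}\big(\as(K)s^{-\beta}\big)^{1/p-1},\qquad a=\nu^{1-1/p},$$
so that $\eps_s\sim a\,s^{1/p}n^{1/p-1}$. Lemma~\ref{hull} gives $\log N_p(C\eta\eps_s,\abconv\cA)\le C\eta s^{-\beta}$. Taking convex hulls in Lemma~\ref{model}, we obtain for small $s$
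\begin{align*}
\log N_p\big((1+C\eta)\eps_s,\cM(K)\big)&\le nh_n((1+\eta)a)+C\eta s^{-\beta},\\
\log N_p\big((1-C\eta)\eps_s,\cM(K)\big)&\ge nh_n(a)-C\eta s^{-\beta}.
\end{align*}
Divide by $\as(K)s^{-\beta}=\as(K)^{\gamma/(\beta p)}\eps_s^{-\gamma}$. Use the first inequality for $K$, the second for $K'$, and Lemma~\ref{sub} between them. We find
$$\limsup_{\eps\to0}\frac{\eps^\gamma\log N_p(\eps,\cM(K))}{\as(K)^{\gamma/(\beta p)}}
\le\liminf_{\eps\to0}\frac{\eps^\gamma\log N_p(\eps,\cM(K'))}{\as(K')^{\gamma/(\beta p)}}+C\eta .$$
Since $\eta$ is arbitrary, Theorem~\ref{t2}(i) follows.

\end{document}
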